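# The Price of Refining Convex Partitions of Euclidean Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite partition turns a Euclidean Markov decision process into an imprecise one, whose cost bounds can only improve when regions are split. We ask what it costs never to undo a split. Suppose that the best partitions of $[0,1]^K$ into boxes, or into convex regions, bring the bounds at the initial state within $\varepsilon$ of each other with $\varepsilon^{-\alpha}$ regions. We show that a single refinement sequence does so with $\varepsilon^{-\rho_K\alpha-o(1)}$ regions, where $\rho_K=1,\,2,\,3,\,3.61\ldots,\,3.83\ldots$ for $K=1,\dots,5$. In every dimension the factor $\rho_K$ is optimal, even for continuous processes that terminate after two steps. For $K\ge2$ we also construct a Lipschitz process for which $O(\varepsilon^{-\lceil K/2\rceil})$ boxes suffice, but no convex refinement sequence improves on the exponent $K$ of uniform grids. Both lower bounds apply along a sequence of accuracies tending to zero, and hold even if one only asks for an $\varepsilon$-optimal strategy. In contrast, for uniformly terminating processes and arbitrary Borel regions, refinement loses nothing in the exponent.

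## 1 Introduction

Markov decision processes (MDPs) describe sequential decisions with random outcomes. In a Euclidean MDP (EMDP) the state is a point of $\mathbb R^K$, so strategies and cost functions need a finite representation. A common choice is to make them constant on the regions of a partition. Jaeger, Bacci, Bacci, Larsen and Jensen [1] showed that each partition induces an imprecise MDP (IMDP) whose lower and upper expected costs enclose the true optimal cost. They proved that refinement improves both bounds, and that the bounds converge for continuous processes with a bounded horizon.

These results support a familiar way of working: start with a coarse partition, and split regions until the accuracy is sufficient [2,3]. They leave open how large the partitions become, compared with partitions chosen afresh for each accuracy.

As an example, suppose that a controller first commits to one of two plans and is then sent to a random point of a square. Carrying out the first plan with accuracy $\varepsilon$ requires about $1/\varepsilon$ vertical strips. The second requires about $1/\varepsilon$ horizontal strips. At certain rare accuracies, one plan or the other also requires a full grid elsewhere in the state space. A partition chosen for one accuracy can serve whichever plan is then cheap. A refinement sequence must either stay with a plan and build its grids, or change plans and cross the old strips with the new ones. Both options take about $1/\varepsilon^2$ regions.

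We make this example precise and determine how bad the effect can be. The answer is given by the constants

$$\rho_K=\min_{r\ge1}\ \sum_{i=0}^{K-1}r^{1-i}. \tag{1}$$

| $K$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\rho_K$ | 1 | 2 | 3 | 3.610… | 3.834… | 3.925… |

They are all less than $4$, and increase to $\min_{r>1}r^2/(r-1)=4$. We measure a family of partitions by its *exponent*: the least $\alpha$ such that it attains every accuracy $\varepsilon$ with at most $\varepsilon^{-\alpha-o(1)}$ regions. Our contributions are the following.

- For tree, box and convex partitions of $[0,1]^K$, insisting on refinement multiplies the exponent by at most $\rho_K$ (Theorem 1). No smaller factor is valid for all continuous two-step EMDPs (Theorem 4).
- For $K\ge2$ there is a Lipschitz EMDP on which tree partitions have exponent at most $\lceil K/2\rceil$, while uniform grids, with exponent $K$, are optimal among convex refinement sequences (Theorem 3).
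- With arbitrary Borel regions, every uniformly terminating EMDP has a refinement sequence with the optimal exponent (Theorem 2).

The lower bounds concern the true cost of the best strategy on a partition. They therefore apply to every method that keeps one convex partition, only splits its regions, and returns strategies that are constant on regions. Full knowledge of the model does not help.

**Related Work.** The analysis of [1] is extended to discounted and average costs in [4]. Convergence of finite models is studied in [5], and convergence of uncertain MDP abstractions under refinement in [6]. Lower bounds are known for the worst-case complexity of continuous dynamic programming [7] and for the size of an abstraction of given accuracy [8]. Those bounds do not distinguish nested from unrelated partitions. In our examples small partitions exist at every accuracy, and only nesting makes them large.

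*Nested solutions* have been studied for source coding [9], facility location [10] and clustering [11]. Closest to our argument is the work of Chrobak, Kenyon, Noga and Young [10]. They show that nested sets of medians must, in the worst case, be four times larger than optimal ones, by an equivalence with *online bidding*. We take two ideas from them: combining optimal solutions along a geometric schedule, and building an instance in which every accuracy forces the purchase of one of several solutions. In our setting the bids are logarithms of sizes, and convexity makes only the last $K$ bids count. The optimality of geometric schedules goes back to Gal [12]. Our count of regions adapts the standard lexicographic argument for the fractional Helly theorem [13, Chapter 8].

*Binary space partitions* measure the cost of refining one subdivision into a tree [14]. The small partitions in our examples are already trees. We know of no earlier determination of the cost of nesting for partitions of a Euclidean MDP.

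## 2 Euclidean MDP and Cost Bounds

**Definition 1 (EMDP).** An EMDP consists of the state space $\mathcal S=[0,1]^K$, a Borel goal set $\mathcal G$, a finite action set $Act$, transition kernels $T(s,a,\cdot)$, and bounded measurable costs $c_a:\mathcal S\to[0,\infty)$. The goal set is absorbing and has cost zero. The EMDP is

- *continuous* (*Lipschitz*) if the maps $c_a$ and $s\mapsto T(s,a,\cdot)$ are continuous (Lipschitz), the latter in total variation;
- *two-step* if, from every state and under all choices of actions, it reaches $\mathcal G$ almost surely within two transitions.

Write $P_aF(s)=\int F(s')\,T(s,a,ds')$. The optimal expected total cost $V$ is the least nonnegative solution of $V=\min_a(c_a+P_aV)$ [1, Section 2.1]. We fix an initial state $s_0$ with $V(s_0)<\infty$.

A *partition* $\mathcal A$ divides $\mathcal S$ into finitely many Borel regions, each contained in $\mathcal G$ or disjoint from it. The region of $s$ is $[s]$. We write $\mathcal A\sqsubseteq\mathcal B$ if $\mathcal B$ refines $\mathcal A$, and $\mathcal A\vee\mathcal B$ for the coarsest common refinement. The value iteration operators of the induced IMDP are

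$$\mathcal L^{\max}F(s)=\min_a\Big(\sup_{[s]}c_a+\sup_{[s]}P_aF\Big),\qquad \mathcal L^{\min}F(s)=\min_a\Big(\inf_{[s]}c_a+\inf_{[s]}P_aF\Big).$$

Let $U_{\mathcal A}$ and $L_{\mathcal A}$ be the increasing limits of their iterates from $0$. By [1, Theorems 2 and 3], these are the upper and lower expected costs of the IMDP, they satisfy $L_{\mathcal A}\le V\le U_{\mathcal A}$, and neither bound gets worse under refinement.

Increasing limits commute with integrals, suprema and finite minima, and both operators are monotone. Hence

$$U_{\mathcal A}=\mathcal L^{\max}U_{\mathcal A},\qquad L_{\mathcal A}\le\mathcal L^{\min}L_{\mathcal A}. \tag{2}$$

A minimizing action in the first equation gives a strategy $\tau$, constant on regions, with

$$c_\tau+P_\tau U_{\mathcal A}\le U_{\mathcal A}. \tag{3}$$

Iterating (3) shows that the true expected cost of $\tau$ is at most $U_{\mathcal A}$.

**Definition 2 (Gap, Loss).** Put $\operatorname{gap}(\mathcal A)=U_{\mathcal A}(s_0)-L_{\mathcal A}(s_0)$. Let $\operatorname{loss}(\mathcal A)$ be the infimum of the expected cost from $s_0$, minus $V(s_0)$, over all stationary, possibly randomized strategies that are constant on the regions of $\mathcal A$.

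By (3), $\operatorname{loss}\le\operatorname{gap}$. Neither quantity increases under refinement.

**Definition 3 (Exponent).** Let $\mathrm{err}\in\{\mathrm{gap},\mathrm{loss}\}$, and let $\mathfrak F$ be a family of partitions. Let $N(\varepsilon)$ be the least size of an $\mathcal A\in\mathfrak F$ with $\mathrm{err}(\mathcal A)\le\varepsilon$, or $\infty$ if there is none. Then

$$\mathrm{ex}_{\mathrm{err}}(\mathfrak F)=\limsup_{\varepsilon\to0}\frac{\ln N(\varepsilon)}{\ln(1/\varepsilon)}.$$

We consider four classes, $\mathrm{Tree}\subseteq\mathrm{Box}\subseteq\mathrm{Convex}\subseteq\mathrm{Borel}$. The last three are named after the permitted regions, where a box is a product of intervals. Tree partitions arise from $\{\mathcal S\}$ by repeatedly cutting one region with an axis-parallel hyperplane. Each class is closed under $\vee$.

A *refinement sequence* is a family $\mathbf A=(\mathcal A_1\sqsubseteq\mathcal A_2\sqsubseteq\cdots)$. One step may make any number of splits.

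## 3 Approximation by Refinement

We first show what refinement can always achieve. All proofs are in the appendix.

### 3.1 Convex Regions

A common refinement can be as large as the product of its constituents. With convex regions, only $K$ factors can act together.

**Lemma 1.** For convex partitions $\mathcal A_1,\dots,\mathcal A_k$ with $k\ge K$,

$$|\mathcal A_1\vee\dots\vee\mathcal A_k|\le\sum_{j_1<\dots<j_K}|\mathcal A_{j_1}|\cdots|\mathcal A_{j_K}|.$$

Combining good partitions at suitably spaced sizes gives the following guarantee. It asserts existence, and does not say how to find those partitions.

**Theorem 1.** Let $\mathfrak F\in\{\mathrm{Tree},\mathrm{Box},\mathrm{Convex}\}$.

(a) Let $\mathcal B_n\in\mathfrak F$ with $|\mathcal B_n|\le n$ be given for $n\ge n_0$. There is a refinement sequence in $\mathfrak F$ that, for each $n\ge n_0$, has a member of size $O(n^{\rho_K})$ refining some $\mathcal B_{n'}$ with $n'\ge n$.

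(b) For every EMDP and $\mathrm{err}\in\{\mathrm{gap},\mathrm{loss}\}$ with $\mathrm{ex}_{\mathrm{err}}(\mathfrak F)<\infty$, some refinement sequence $\mathbf A$ in $\mathfrak F$ satisfies

$$\mathrm{ex}_{\mathrm{err}}(\mathbf A)\le\rho_K\,\mathrm{ex}_{\mathrm{err}}(\mathfrak F).$$

### 3.2 Arbitrary Regions

Borel regions can group states by their costs, wherever the states lie. This allows us to replace good partitions by almost equally good ones that fit together.

**Definition 4 (Uniform termination).** An EMDP is *uniformly terminating* if there is a bounded measurable $W\ge0$ with $W=0$ on $\mathcal G$, and $P_aW\le W-1$ outside $\mathcal G$ for all $a$.

This holds if every transition enters $\mathcal G$ with probability bounded away from zero. It also holds for two-step EMDPs, with $W(s)=1+\max_aT(s,a,\mathcal S\setminus\mathcal G)$ outside $\mathcal G$.

**Theorem 2.** Every uniformly terminating EMDP has a refinement sequence $\mathbf A$ of Borel partitions with $\mathrm{ex}_{\mathrm{gap}}(\mathbf A)=\mathrm{ex}_{\mathrm{gap}}(\mathrm{Borel})$.

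## 4 Examples and Lower Bounds

Both lower bounds use one construction. The first action selects a plan, which determines where the process lands. The second action is free if it correctly names a stripe containing the landing point.

### 4.1 Block EMDPs

Fix smooth functions $\varphi,\psi,\chi_0:\mathbb R\to[0,1]$ of period $8$ such that

- $\varphi=0$ on $[1,3]$, and $\varphi=1$ on $[-\frac52,\frac12]$;
- $\psi(z)=1$ for $\frac32\le|z|\le\frac52$, and $\psi(z)=0$ for $|z|\le1$ and for $3\le|z|\le4$;
- $\chi_0(z)=1$ for $|z|\le3$, and $\chi_0(z)=0$ for $\frac72\le|z|\le4$.

Put $\chi(y)=\prod_{i=1}^K\chi_0(y_i)$. Divide $\mathcal S$ along its first coordinate into

$$\mathcal G=\{s_1\ge\tfrac34\},\qquad S_0=\{\tfrac12\le s_1<\tfrac34\},\qquad S_t=\{\tfrac1{t+2}\le s_1<\tfrac1{t+1}\}\quad(t\ge1),$$

and the face $\{s_1=0\}$. For $t\ge1$ we call $S_t$ *block $t$*. Its volume is $v_t=1/((t+1)(t+2))$.

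Let $s_0$ be the centre of $S_0$. Fix a smooth $\xi:\mathcal S\to[0,1]$ with $\xi(s_0)=1$ that vanishes outside $S_0$. Fix also a smooth probability density $f_{\mathcal G}$ that vanishes outside $\mathcal G$.

**Definition 5 (Block EMDP).** A block EMDP is specified by a number $m$ of *plans* and the following data for each block $t$:

- an *amplitude* $\lambda_t\in(0,1]$, and numbers of *periods* $n_{t,1},\dots,n_{t,K}\ge1$;
- for each *active* direction $i$, meaning $n_{t,i}>1$, a plan that *owns* $(t,i)$ and a *height* $h_{t,i}\in(0,1]$.

On $S_t$ use coordinates $y$, obtained by rescaling and translating each axis so that the closure of $S_t$ becomes $X_t=\prod_i[-4,8n_{t,i}-4]$. The actions are the triples $(p,l,\sigma)\in\{1,\dots,m\}\times\{1,\dots,K\}\times\{-1,1\}$. On $S_t$ put

$$c_{(p,l,\sigma)}=\lambda_t\,\chi(y)\,\varphi(\sigma y_l),\qquad f_p=\frac{\chi(y)}K\sum_{i:\ p\text{ owns }(t,i)}h_{t,i}\,\psi(y_i).$$

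Both functions are zero outside the blocks. Under action $(p,l,\sigma)$, the successor of $s$ has density

$$s'\mapsto\xi(s)f_p(s')+\Big(1-\xi(s)\textstyle\int f_p\Big)f_{\mathcal G}(s').$$

Since $0\le f_p\le1$, this defines a two-step EMDP. Its kernel is Lipschitz in total variation.

Put $h_t=\max_ih_{t,i}$ and $\Lambda_t=\max_in_{t,i}/v_t$. The functions $c_a$ and $f_p$ vanish near the faces between blocks. On $S_t$ their derivatives of order $d$ are $O(\lambda_t\Lambda_t^d)$ and $O(h_t\Lambda_t^d)$, respectively. This gives two regularity criteria.

- **(R1)** If $\lambda_t\Lambda_t$ is bounded, the EMDP is Lipschitz.
- **(R2)** If $(\lambda_t+h_t)\Lambda_t^d\to0$ for an integer $d\ge0$, the costs and transition densities are $C^d$.

The *weight* of an active direction is $w_{t,i}=v_t\lambda_th_{t,i}/K$. The normalized cost that a partition cannot avoid on it is

$$\eta_{t,i}(\mathcal A)=\frac1{v_t}\sum_{\nu\in\mathcal A}\ \min_{l,\sigma}\int_{\nu\cap S_t}\chi(y)^2\,\psi(y_i)\,\varphi(\sigma y_l)\,ds .$$

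We say that $\mathcal A$ *resolves* $(t,i)$ if $\eta_{t,i}(\mathcal A)<\kappa:=1/(2K8^K)$. This property is preserved by refinement.

An accurate partition must serve at least one plan, and serving one plan is enough.

**Lemma 2.** In a block EMDP, $V(s_0)=0$ and the following hold.

(a) For every partition $\mathcal A$ there is a plan $p$ such that $\mathcal A$ resolves every $(t,i)$ owned by $p$ with $\kappa w_{t,i}>\operatorname{loss}(\mathcal A)$.

(b) Let $p$ be a plan and $R\subseteq\{1,\dots,t_0\}$. Let $I_t$ be the set of directions that $p$ owns in block $t$. There is a tree partition $\mathcal B$ with

$$|\mathcal B|\le t_0+3+\sum_{t\in R}\prod_{i\in I_t}(4n_{t,i}+1),\qquad \operatorname{gap}(\mathcal B)\le\sum_{t\le t_0,\,t\notin R}\ \sum_{i\in I_t}w_{t,i}+\sup_{t>t_0}\lambda_t\cdot\sup_{t>t_0}h_t .$$

The next lemma is the geometric core of the construction. The demands of different directions multiply, even when oblique cuts are allowed.

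**Lemma 3.** There is $\kappa'>0$, depending only on $K$, such that every convex partition resolving all active directions of block $t$ has at least $\kappa'\prod_in_{t,i}$ regions.

### 4.2 Refinement versus Uniform Grids

Two plans suffice to realize the example of the introduction.

**Theorem 3.** Let $K\ge2$ and $0<\beta\le1$. There is a Lipschitz two-step EMDP on $[0,1]^K$ with $4K$ actions such that:

(a) for every $\varepsilon\in(0,1)$, some tree partition of size $O(\varepsilon^{-\beta\lceil K/2\rceil})$ has gap at most $\varepsilon$;

(b) every refinement sequence $\mathbf A$ of convex partitions has $\mathrm{ex}_{\mathrm{loss}}(\mathbf A)\ge\beta K$;

(c) the uniform dyadic grids have $\mathrm{ex}_{\mathrm{gap}}\le K$.

For $\beta=1$, no rule for splitting into convex regions has a better exponent than halving every cell along every axis. For $K=2$, the factor $\rho_2=2$ of Theorem 1 is attained exactly.

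### 4.3 The Exact Exponent

With more plans, a refinement sequence faces a trade-off. If it changes plans often, the stripes of $K$ recent plans cross. If it changes rarely, it must resolve fine stripes long before an optimal partition would. The best balance is the minimum in (1).

**Theorem 4.** Let $K\ge1$, $0<\rho<\rho_K$ and $\alpha>0$. There is a continuous two-step EMDP on $[0,1]^K$, whose number of actions depends only on $K$ and $\rho$, such that:

(a) for every $\varepsilon\in(0,1)$, some tree partition of size $O(\varepsilon^{-\alpha})$ has gap at most $\varepsilon$;

(b) every refinement sequence $\mathbf A$ of convex partitions has $\mathrm{ex}_{\mathrm{loss}}(\mathbf A)\ge\rho\alpha$.

For each $d$, the costs and transition densities are $C^d$ if $\alpha$ is sufficiently small in terms of $K$, $\rho$ and $d$.

Part (a) uses the smallest class and the larger error measure, while part (b) uses the largest convex class and the smaller error measure. Theorem 1(b) is therefore sharp for each of its three classes and for both measures.

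## 5 Conclusion

For convex regions in dimension $K$, the worst-case price of never undoing a split is the factor $\rho_K$ in the exponent. On a Lipschitz process this price can cancel the whole advantage of adaptive partitions over uniform grids, as measured by the exponent. For uniformly terminating processes it disappears when regions may be arbitrary Borel sets.

The lower bounds have two limitations. They hold along a sequence of accuracies that depends on the refinement sequence, not at every accuracy. Also, the examples rely on finely striped successor distributions. We do not know the price for systems with a fixed additive noise. For Lipschitz processes with $K\ge3$, we also do not know the smallest tree exponent at which convex refinement can be forced up to exponent $K$. Theorems 1 and 3 place it between $K/\rho_K$ and $\lceil K/2\rceil$.

## A Geometric Schedules

The following is an instance of Gal's principle that geometric sequences are minimax [12]. We include a short proof.

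**Lemma 4.** Every positive nondecreasing sequence $(x_i)$ satisfies

$$\limsup_{i\to\infty}\ \frac1{x_i}\sum_{e=-1}^{K-2}x_{i-e}\ \ge\ \rho_K .$$

*Proof.* Suppose that the expression is at most $R$ for all $i\ge i_0$, where $i_0\ge K$. For $n\ge K$ put $r_n=(x_{i_0+n}/x_{i_0})^{1/n}\ge1$. For $0\le e\le K-2$, telescoping and monotonicity give

$$\prod_{i=i_0}^{i_0+n-1}\frac{x_{i-e}}{x_i}=\prod_{l=1}^{e}\frac{x_{i_0-l}}{x_{i_0+n-l}}\ge c\,r_n^{-en},$$

with $c\in(0,1]$ independent of $n$. For $e=-1$ the left side equals $r_n^n$. Average the assumed bound over $i_0\le i<i_0+n$, and apply the inequality of arithmetic and geometric means for each $e$. This gives

$$R\ge c^{1/n}\sum_{e=-1}^{K-2}r_n^{-e}\ge c^{1/n}\rho_K .$$

Let $n\to\infty$. ∎

## B Proofs

### Proof of Lemma 1

Choose one witness point in each region of the common refinement. For a region $\nu$ of some $\mathcal A_j$, let $\nu'\subseteq\nu$ be the convex hull of the witnesses in $\nu$.

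Let $C=\nu_1\cap\dots\cap\nu_k$ be a region of the common refinement. The set $\nu_1'\cap\dots\cap\nu_k'\subseteq C$ is nonempty and compact, so it has a lexicographically least point $z$. The set $E$ of points lexicographically smaller than $z$ is convex, and $E,\nu_1',\dots,\nu_k'$ have empty intersection.

By Helly's theorem, a finite family of at least $K+1$ convex sets in $\mathbb R^K$ with empty intersection contains $K+1$ sets with empty intersection. Here $E$ must be one of them, because the other sets share $z$. Thus $z$ is the least point of $\nu'_{j_1}\cap\dots\cap\nu'_{j_K}$ for some $j_1<\dots<j_K$. These $K$ regions determine $z$, and hence $C$. ∎

### Proof of Theorem 1

(a) We choose sizes $M_j$ and let $\mathcal A_k$ be the common refinement of those $\mathcal B_{M_j}$ with $j\le k$ and $M_j\ge n_0$. Given a large $n$, take the least $k$ with $M_k\ge n$. It suffices to bound $|\mathcal A_k|$.

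If $K\le3$, then $\rho_K=K$. With $M_j=2^j$, Lemma 1 gives $|\mathcal A_k|\le(2^{k+1})^K\le(4n)^K$.

If $K\ge4$, the sum in (1) has negative derivative at $1$, so it is minimized at some $r>1$. Take $M_j=\lfloor\exp(r^j)\rfloor$. Then $\exp(r^{k-1})<n$, and Lemma 1 gives

$$|\mathcal A_k|\le\prod_{i=0}^{K-1}\ \sum_{j\le k-i}M_j=O\Big(\exp\sum_{i=0}^{K-1}r^{k-i}\Big)=O\big(\exp(\rho_Kr^{k-1})\big)=O(n^{\rho_K}).$$

(b) Choose $\mathcal B_n$ with error within $2^{-n}$ of the infimum over members of $\mathfrak F$ of size at most $n$. For every $\alpha>\mathrm{ex}_{\mathrm{err}}(\mathfrak F)$ and all large $n$, we have $\mathrm{err}(\mathcal B_n)\le2n^{-1/\alpha}$. The sequence from (a) attains this error with $O(n^{\rho_K})$ regions. Its exponent is therefore at most $\rho_K\alpha$. ∎

### Proof of Theorem 2

We may assume that $\alpha=\mathrm{ex}_{\mathrm{gap}}(\mathrm{Borel})$ is finite.

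**Step 1: Normalization.** Replacing $W$ by $\lceil2W\rceil$ preserves Definition 4. So let $W$ take values in $\{0,\dots,H\}$, with $H\ge2$. Scale the costs so that $c_a\le1/H$. Put $Z=W/H$, $\gamma=1-1/H$ and $Q_a=c_a+P_aV$. Then

$$P_aZ\le\gamma Z,\qquad c_a+P_aZ\le Z,\qquad V\le Q_a\le Z\le1 .$$

If $W$ is constant on the regions of a partition $\mathcal C$, then $\mathcal L^{\max}Z\le Z$, and hence $U_{\mathcal C}\le Z$.

**Step 2: Replacing one partition.** For $j\ge1$, let $\mathcal B_j$ be a smallest partition with gap at most $\varepsilon_j=e^{-j^2}$. Then $\ln|\mathcal B_j|\le(\alpha+o(1))j^2$. Let $L,U$ be its bounds and $\tau$ its strategy from (3). Define

$$\ell=V-L+\varepsilon_j,\qquad d_a=Q_a-V+\ell,\qquad g=\min(U,Z)-L+\varepsilon_j .$$

These functions take values in $[\varepsilon_j,2]$, and $\ell(s_0)\le g(s_0)\le2\varepsilon_j$. By (2), $L\le c_a+P_aL$ for all $a$. By (3) and Step 1, $c_\tau+P_\tau\min(U,Z)\le\min(U,Z)$. Together with $V\le\min(U,Z)$, these inequalities give

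$$P_a\ell\le d_a,\qquad d_\tau\le g,\qquad P_\tau g\le g. \tag{4}$$

Put $\theta=\theta_j=1/(3Hj^2)$. Let $\delta_a(s)$ be the largest integer power of $2$ not exceeding $\theta d_a(s)$. Assign to each state

- a *label*, consisting of $W$, $\tau$, $\lfloor\log_{1+\theta}g\rfloor$, and all $\lfloor\log_{1+\theta}d_a\rfloor$ and $\delta_a$;
- a *position*, consisting of all $\lfloor c_a/\delta_a\rfloor$ and $\lfloor P_aV/\delta_a\rfloor$.

There are $(j+1)^{O(1)}$ labels, where the constant depends on $H$ and $|Act|$. Let $\mathcal C_j$ be the partition by label and position. It respects the goal set, because $\mathcal G=\{W=0\}$.

On the region of $s$, the functions $c_a$ and $P_aV$ differ from their values at $s$ by at most $\theta d_a(s)$. The functions $g$ and $d_a$ are at most $1+\theta$ times their values at $s$.

**Step 3: The gap of $\mathcal C_j$.** In this step the operators are those of $\mathcal C_j$. Let $x_0=0$ and $x_{n+1}=1+2\theta+(1+\theta)x_n$. We claim that

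$$U_{\mathcal C_j}\le V+x_ng+\gamma^nZ .$$

The case $n=0$ is Step 1. For the induction step, use (2) with the action $a=\tau(s)$, which is constant on $[s]$. By (4),

$$U_{\mathcal C_j}(s)\le Q_a(s)+2\theta d_a(s)+x_n(1+\theta)g(s)+\gamma^{n+1}Z(s).$$

The claim follows, since $Q_a(s)-V(s)\le d_a(s)\le g(s)$.

Next let $y_n=2((1+\theta)^n-1)$, so that $y_{n+1}=2\theta+(1+\theta)y_n$. For $n\le Hj^2$ we have $y_n\le2(e^{1/3}-1)<1$. We claim that for these $n$ the iterates $L_n=(\mathcal L^{\min})^n0$ satisfy

$$L_n\ge V-y_n\ell-\gamma^nZ .$$

The case $n=0$ is $V\le Z$. For the induction step, (4) gives for every $a$

$$\inf_{[s]}c_a+\inf_{[s]}P_aL_n\ge Q_a(s)-y_{n+1}d_a(s)-\gamma^{n+1}Z(s).$$

As $y_{n+1}\le1$ and $Q_a\ge V$, we have $Q_a-y_{n+1}d_a\ge V-y_{n+1}\ell$. This proves the claim.

At $n=Hj^2$ we have $x_n\le3n$ and $\gamma^n\le\varepsilon_j$. Hence $\operatorname{gap}(\mathcal C_j)=O(j^2e^{-j^2})$.

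**Step 4: The common refinement.** Put $\mathcal A_k=\mathcal C_1\vee\dots\vee\mathcal C_k$. We mark the functions belonging to $\mathcal B_j$ with a superscript $j$. The *record* of a state $s$ consists of its $k$ labels, an index $i\le k$ minimizing $\ell^i(s)$, and the region $\nu\in\mathcal B_i$ containing $s$. There are at most $e^{O(k\log k)}\sum_{j\le k}|\mathcal B_j|$ records.

Fix a record. It determines $\delta_a^*=\min_{j\le k}\delta_a^j$. For a state $s$ with this record and every $j\le k$, we have $d_a^j(s)\ge d_a^i(s)$ and $\theta_j\ge\theta_k$. Hence $d_a^i(s)\le2\delta_a^*/\theta_k$. By (2) for $\mathcal B_i$,

$$\Big(c_a(s)-\inf_\nu c_a\Big)+\Big(P_aV(s)-\inf_\nu P_aL^i\Big)\le Q_a(s)-L^i(s)\le\frac{2\delta_a^*}{\theta_k}.$$

Both brackets are nonnegative. So $c_a(s)$ and $P_aV(s)$ lie in intervals of length $2\delta_a^*/\theta_k$ that are determined by the record. Each of $\lfloor c_a/\delta_a^*\rfloor$ and $\lfloor P_aV/\delta_a^*\rfloor$ therefore takes $O(k^2)$ values on the states with this record. These values determine all $k$ positions, because each $\delta_a^j/\delta_a^*$ is an integer fixed by the record.

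It follows that

$$\ln|\mathcal A_k|\le(\alpha+o(1))k^2,\qquad \operatorname{gap}(\mathcal A_k)\le e^{-(1-o(1))k^2}.$$

Since $(k+1)^2/k^2\to1$, the sequence has exponent at most $\alpha$. It is a subfamily of $\mathrm{Borel}$, so its exponent is also at least $\alpha$. ∎

### Proof of Lemma 2

Wherever $f_p>0$, there are an owned direction $i$ and a sign $\sigma$ with $\sigma y_i\in(1,3)+8\mathbb Z$. The action $(p,i,\sigma)$ is free there and leads to $\mathcal G$. Hence $V(s_0)=0$.

(a) Consider a strategy that is constant on the regions of $\mathcal A$, and condition on its choosing plan $p$ at $s_0$. Its cost is a sum, over regions $\nu$, of averages over $a$ of $\int_\nu f_pc_a$. Expand $f_p$ and minimize each term separately. This gives

$$\operatorname{loss}(\mathcal A)\ge\min_p\sum_{(t,i)\text{ owned by }p}w_{t,i}\,\eta_{t,i}(\mathcal A).$$

A minimizing $p$ has the stated property.

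(b) Cut off $\mathcal G,S_0,S_1,\dots,S_{t_0}$, and keep the remainder as one region. For $t\in R$ and every $i\in I_t$, cut $S_t$ at all $y_i\in\{\pm1,\pm3\}+8\mathbb Z$. The result $\mathcal B$ is a tree partition of the stated size.

We have $U_{\mathcal B}=0$ on $\mathcal G$, and $U_{\mathcal B}=\min_a\sup_\nu c_a$ on each region $\nu\subseteq\{s_1<\frac12\}$. Consequently

$$\operatorname{gap}(\mathcal B)\le U_{\mathcal B}(s_0)\le\int f_pU_{\mathcal B}.$$

Let $t\in R$. A box in $S_t$ that meets $\{f_p>0\}$ lies within a stripe $\sigma y_i\in[1,3]+8\mathbb Z$, so $U_{\mathcal B}=0$ on it. Any other block $t\le t_0$ contributes at most $\sum_{i\in I_t}w_{t,i}$ to the integral. On the remainder, $U_{\mathcal B}\le\sup_{t>t_0}\lambda_t$ and $f_p\le\sup_{t>t_0}h_t$. ∎

### Proof of Lemma 3

Restrict the partition to block $t$ and work in the coordinates $y$. Put $M=\prod_in_{t,i}$, so that $\operatorname{vol}X_t=8^KM$. Let $F$ be the set of points of $X_t$ whose coordinates are all within $\frac12$ of $8\mathbb Z$. It has volume $M$.

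Put $D=16K8^K$ and $\kappa'=1/(4D^K)$. Suppose that there are fewer than $\kappa'M$ regions. Call a region *long* if its diameter in the maximum norm exceeds $D$. The other regions have total volume at most $M/4$.

A long region $\nu$ contains a segment of length greater than $D$ in this norm. Let $z$ be its midpoint, and let $u$ be parallel to it with $\|u\|_\infty=2$. Choose $i=i(\nu)$ with $|u_i|=2$. This direction is active, because $D>8$. Put

$$\nu^-=(1-\tfrac4D)\,\nu+\tfrac4D\,z .$$

Since $z\pm\frac D4u\in\nu$, convexity shows that $\nu^-$, $\nu^-+u$ and $\nu^--u$ all lie in $\nu$. Moreover, $\operatorname{vol}(\nu\setminus\nu^-)\le\frac{4K}D\operatorname{vol}\nu$, and these volumes sum to at most $M/4$. Therefore

$$\sum_{\nu\text{ long}}\operatorname{vol}(\nu^-\cap F)\ge M/2. \tag{5}$$

Fix a long $\nu$ and any $l,\sigma$. Choose $u'\in\{u,-u\}$ with $\sigma u'_l\le0$. Every point $y\in(\nu^-\cap F)+u'$ lies in $\nu$ and has three properties:

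- all its coordinates are within $\frac52$ of $8\mathbb Z$, so $\chi(y)=1$;
- the distance from $y_i$ to $8\mathbb Z$ lies in $[\frac32,\frac52]$, so $\psi(y_i)=1$;
- $\sigma y_l\in[-\frac52,\frac12]+8\mathbb Z$, so $\varphi(\sigma y_l)=1$.

Thus $\nu$ contributes at least $\operatorname{vol}(\nu^-\cap F)/(8^KM)$ to $\eta_{t,i(\nu)}$. By (5), the numbers $\eta_{t,i}$ of the active directions sum to at least $1/(2\cdot8^K)=K\kappa$. One of them is at least $\kappa$, so that direction is not resolved. ∎

### Proof of Theorem 3

**Construction.** Take $m=2$. For every *scale* $k\ge1$ create a *shared block*, in which plan 1 owns the first $\lceil K/2\rceil$ directions and plan 2 owns the others. At the scales $k=4,4^2,4^3,\dots$ create also a *private block*, all of whose directions belong to one plan. The owners of successive private blocks alternate.

List the blocks in order of scale. A block $t$ of scale $k$ then has $t\le2k$. Give it

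$$n_{t,i}=2^k,\qquad\lambda_t=v_t2^{-k/\beta},\qquad h_{t,i}=1/k .$$

By (R1) the EMDP is Lipschitz. The weights at scale $k$ are $2^{-k/\beta-O(\log k)}$.

(a) Given $k$, at most one private block has its scale in $(k/2,k]$. Choose a plan $p$ that owns no such block. Apply Lemma 2(b), where $R=\{1,\dots,t_0\}$ consists of all blocks of scale at most $k$. The gap is at most $2^{-k/\beta}$. The shared blocks take $O(2^{k\lceil K/2\rceil})$ regions, and the private blocks of $p$ take $O(2^{kK/2})$. Now take the least $k$ with $2^{-k/\beta}\le\varepsilon$.

(b) Suppose that $\mathrm{ex}_{\mathrm{loss}}(\mathbf A)<\beta K$. Let $\varepsilon_k$ be $\kappa/2$ times the least weight at the scales up to $k$. Let $\mathcal A^{(k)}$ be the first member of $\mathbf A$ with loss at most $\varepsilon_k$. These partitions are nested. For some $K'<K$, they satisfy $|\mathcal A^{(k)}|\le2^{K'k}$ for all large $k$.

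By Lemma 2(a), $\mathcal A^{(k)}$ resolves all directions of some plan $p_k$ at the scales up to $k$. If $p_k\ne p_{k+1}$, then $\mathcal A^{(k+1)}$ resolves every direction of the shared block of scale $k$. Lemma 3 then gives $|\mathcal A^{(k+1)}|\ge\kappa'2^{Kk}$, which is impossible for large $k$.

So $p_k$ is eventually constant. This plan owns private blocks of arbitrarily large scale $k$. For these $k$, Lemma 3 gives $|\mathcal A^{(k)}|\ge\kappa'2^{Kk}$, again a contradiction.

(c) The dyadic grid of mesh $2^{-k}$, $k\ge2$, with cells closed on the left, respects $\mathcal G$ and $S_0$. A cell that meets $\{f_1>0\}$ contains a point at which some action is free. The costs are Lipschitz, so the upper bound $U$ is $O(2^{-k})$ on that cell. The gap is thus at most $\int f_1U=O(2^{-k})$, and the grid has $2^{Kk}$ cells. ∎

### Proof of Theorem 4

**Construction.** Choose $q>1$ with $q\rho<\rho_K$, and an integer $m$ with $q^m>4^K$. For $j\in\mathbb Z$ put

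$$b_j=q^j,\qquad u_j=\exp(-b_{j-m+1}/\alpha).$$

We call the integers $j\ge1$ *levels*. Level $j$ belongs to the plan congruent to $j$ modulo $m$.

Create one block for every set of levels $J=\{j_1<\dots<j_e\}$ with $1\le e\le K$ and $j_e-j_1<m$. List the blocks in order of $j_1$. In the block $t$ of $J$, direction $i\le e$ *carries* level $j_i$ and is owned by the plan of that level. Put

$$n_{t,i}=\lceil\exp b_{j_i}\rceil,\qquad\lambda_t=\sqrt{u_{j_1}},\qquad h_{t,i}=u_{j_i}/\lambda_t\le\lambda_t .$$

The other directions have one period.

Each plan owns at most one direction of a block. Each level occurs in at most $4^m$ blocks, and the block of $J$ has index $t\le2^mj_1$. A direction carrying level $j$ has weight $v_tu_j/K=u_j\exp(-O(\log j))$.

For the regularity, note that

$$\ln(\lambda_t\Lambda_t^d)\le\Big(d\,q^{m-1}-\frac{q^{1-m}}{2\alpha}\Big)b_{j_1}+O(\log j_1).$$

By (R2), the data are $C^d$ whenever $2d\alpha<q^{2-2m}$. In particular, they are always continuous.

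(a) Given $k\ge1$, let $p$ be the plan of level $k$. Let $t_0$ be the last block with $j_1<k+m$. Let $R$ consist of the blocks containing a level $j\le k$ of plan $p$. All other levels of this plan are at least $k+m$. Since $\sum_tv_t\le1$, Lemma 2(b) gives a tree partition $\mathcal B$ with

$$|\mathcal B|=O\Big(k+\sum_{j=1}^k\exp b_j\Big)=O(\exp b_k),\qquad\operatorname{gap}(\mathcal B)\le2u_{k+m}=2\exp(-b_{k+1}/\alpha).$$

For small $\varepsilon$, choose $k$ with $2\exp(-b_{k+1}/\alpha)\le\varepsilon<2\exp(-b_k/\alpha)$. Then $|\mathcal B|=O(\varepsilon^{-\alpha})$.

(b) Suppose that $\mathrm{ex}_{\mathrm{loss}}(\mathbf A)<\rho\alpha$. Let $\varepsilon_k$ be $\kappa/2$ times the least weight of a direction carrying a level at most $k+m-1$. Then $\ln(1/\varepsilon_k)=b_k/\alpha+O(\log k)$. Let $\mathcal A^{(k)}$ be the first member of $\mathbf A$ with loss at most $\varepsilon_k$. These partitions are nested, and

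$$\ln|\mathcal A^{(k)}|\le\rho\,b_k\quad\text{for all large }k. \tag{6}$$

Say that a partition *resolves a level* if it resolves every direction, in every block, that carries this level. The window $\{k,\dots,k+m-1\}$ contains a level of every plan. By Lemma 2(a), $\mathcal A^{(k)}$ resolves some level in this window.

Put $j(0)=1$. Let $j(i+1)>j(i)$ be a level resolved by $\mathcal D_i:=\mathcal A^{(j(i)+1)}$, and write $x_i=b_{j(i)}$. By nestedness, $\mathcal D_i$ resolves all of $j(1),\dots,j(i+1)$. By (6), $\ln|\mathcal D_i|\le q\rho\,x_i$ for large $i$.

First apply Lemma 3 to the block of the singleton $\{j(i+1)\}$. It gives $x_{i+1}\le q\rho\,x_i-\ln\kappa'$. Since $q\rho<4$ and $x_i\to\infty$, we get $x_{i+1}\le4x_i$ for large $i$.

Hence $x_{i+1}/x_{i-K+2}\le4^{K-1}<q^m$ for large $i$. The $K$ levels $j(i-K+2),\dots,j(i+1)$ therefore differ by less than $m$, and they form a block. The partition $\mathcal D_i$ resolves all directions of this block. A second application of Lemma 3 gives

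$$\sum_{e=-1}^{K-2}x_{i-e}\le q\rho\,x_i-\ln\kappa'\quad\text{for all large }i .$$

Since $x_i\to\infty$ and $q\rho<\rho_K$, this contradicts Lemma 4. ∎
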